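# REGULARIZATION OF MAXIMAL MONOTONE INCLUSIONS IN REFLEXIVE BANACH SPACES WITH AN ERROR BOUND INDEPENDENT OF THE GEOMETRY

Claude

*Autonomous unpublished manuscript*

**Abstract:** We construct a method which receives nonempty closed convex subsets $C_0,C_1,\dots$ of a reflexive Banach space one at a time and chooses points $x^k\in C_k$. If the sets converge in the sense of Mosco to a nonempty set $C$, then $x^k$ converges strongly to some $x^*\in C$. Moreover, $\|x^k-x^*\|$ is at most an absolute constant times the supremum, over $j\ge k$, of the Hausdorff distances between $C_j$ and $C$. The method does not know these distances. It yields a strongly convergent regularization of maximal monotone inclusions having a solution in a given bounded convex set. When the graphs are approximated with known accuracy, the error is bounded in terms of that accuracy and the conditioning of the problem alone. For convex minimization, conditioning near the limit suffices asymptotically. The limit depends on the approximations. We show that this is unavoidable in infinite dimensions, and that reflexivity is necessary.

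**Key words:** Maximal monotone inclusion, Mosco convergence, regularization, rate of convergence, error bound, selection from convex sets.

**Mathematics Subject Classification:** Primary: 47J06, 47A52; Secondary: 46B10, 54C65, 90C25.

## 1. INTRODUCTION

Let $X$ be a real reflexive Banach space, let $A:X\to2^{X^*}$ be maximal monotone and let $f\in X^*$. We want to solve the consistent inclusion

$$f\in Ax \tag{1}$$

when $A$ and $f$ are accessible only through approximations $A^k$ and $f^k$. The Browder–Tikhonov method [6] computes the vectors

$$(A^k+\alpha_kJ^\mu)^{-1}f^k, \tag{2}$$

where $J^\mu$ is a duality mapping and $\alpha_k\to0$. Alber, Butnariu and Kassay [1] studied it in smooth, strictly convex spaces with the Kadec–Klee property. Under conditions of Mosco type, they proved strong convergence to the solution of minimal norm. They left the rate open and remarked that it appears to depend on the geometry of $X$.

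The error has two sources. One is conditioning: an almost solution may be far from the solution set. The other is selection: when there are many solutions, a convergent method must settle on one of them. Selection can be very costly. Suppose that the solution set itself is given, with Hausdorff error $\delta$. Its point of minimal norm is then determined only to order $\delta^{1/2}$ in a Hilbert space, and to order $\delta^{1/p}$ in $\ell^p$, $p>2$. In some of the spaces covered by [1] there is no uniform rate at all.

The purpose of this paper is to show that the cost of selection can be reduced to an absolute constant, without giving up strong convergence under Mosco approximations. Let $H$ denote the Hausdorff distance. In Section 2 we define points $x^k\in C_k$ from nonempty closed convex sets $C_0,\dots,C_k$, using $k$ metric projections onto $C_k$ at step $k$. Our main result (Theorems 2.3 and 2.4 and Corollary 2.5) is the following. *If $X$ is reflexive, strictly convex and has the Kadec–Klee property, and $C_k$ converges in the sense of Mosco to $C\ne\emptyset$, then $x^k$ converges strongly to a point $x^*\in C$, and*

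$$\|x^k-x^*\|\le240\,\sup_{j\ge k}H(C_j,C)\qquad\text{for all }k. \tag{3}$$

After a renorming, this applies to every reflexive space with the constant doubled.

If the numbers $H(C_j,C)$ were known and tended to zero, a bound like (3) would be easy: project successively along a subsequence on which they decrease geometrically. In regularization they depend on the unknown conditioning, and for ill-posed problems they need not tend to zero. The difficulty is to cover all these cases with one rule.

In Section 3 we take for $C_k$ a convex set of almost solutions. Theorem 3.1 gives strong convergence under the hypotheses of [1, Corollary 2.5], once a ball containing a solution in its interior is given. If the graphs are known to within $\alpha_k$, it bounds the error by $120(\rho(2\alpha_k)+2\alpha_k)$. Here $\rho$ is the modulus of conditioning of (1), which the method does not use. For Hölder moduli this order is optimal already on the real line. Theorem 3.2 treats convex optimization. Corollary 3.3 forces strong convergence of descent methods, such as the generalized proximal point method, without raising their function values.

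Our method is different from (2), and its limit need not have minimal norm. Proposition 4.1 shows that this price must be paid: every method whose limit is determined by the exact problem suffers the losses described above. Proposition 4.2 shows that reflexivity cannot be omitted. We obtain no rate when the modulus of conditioning does not tend to zero, and we do not study the cost of computing the projections.

Rates for (2) have been derived under source conditions, for instance in [15] and [11]; for saturation in the linear case see [18]. The exponent $1/2$ for projections is discussed by Attouch and Wets [2]. In Euclidean $n$-space the Steiner point is a Lipschitz selector from convex bodies, with constant of order $\sqrt n$. No Lipschitz selector exists in infinite dimensions [19], [5], and the uniformly continuous selectors of Skaletskii [21] require geometric assumptions. Sequential selection from nested convex sets is studied in [7], where the objective is the total movement and the best bounds grow with the dimension.

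The closest relative of (3) is the inequality $\|x^l-x^k\|\le2\operatorname{dist}(x^k,C)$, $l\ge k$, for Fejér monotone sequences [3], [14]. However, the Fejér monotonicity of projections and proximal steps is a Hilbert space property, and it does not ensure strong convergence [9]. The remedies of [22] and [4] prescribe the limit, and so meet the obstruction of Proposition 4.1. Our construction borrows the idea of averaging with an anchor from Halpern [10]. The use of sets of almost solutions comes from the residual method [12].

## 2. CONVERGENCE AND ERROR ANALYSIS FOR SEQUENCES OF CONVEX SETS

**2.1** In Sections 2 and 3 the space $X$ is reflexive, strictly convex and has the Kadec–Klee property: weak convergence together with convergence of the norms implies strong convergence. By Troyanski's theorem [23], every reflexive space has an equivalent norm $|\cdot|$ with these properties, and one may arrange that $\|\cdot\|\le|\cdot|\le2\|\cdot\|$. If the projections below are taken in that norm, our results hold in any reflexive space with the constants $120$ and $240$ doubled.

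We write $B$ for the closed unit ball and $P_C$ for the metric projection onto a nonempty closed convex set $C$. The *weak upper limit* of sets $D_k$ consists of the weak limits of sequences chosen from a subsequence of these sets. The sets $C_k$ *converge in the sense of Mosco* [16] to $C$ if their weak upper limit lies in $C$ and $\operatorname{dist}(x,C_k)\to0$ for each $x\in C$. We need two standard facts (for the first, compare [24]).

**Lemma.** *Let $C$ be nonempty, closed and convex.*

*(i) If nonempty closed convex sets $C_k$ converge to $C$ in the sense of Mosco and $u^k\to u$, then $P_{C_k}u^k\to P_Cu$ strongly.*

*(ii) If sets $D_k$ lie in a fixed ball and their weak upper limit lies in $C$, then $\bigcap_j\overline{\operatorname{conv}}\bigcup_{k\ge j}D_k\subseteq C$.*

**Proof.** (i) We have $\limsup_k\|P_{C_k}u^k-u\|\le\operatorname{dist}(u,C)$. Each weak accumulation point of $P_{C_k}u^k$ lies in $C$, so it equals $P_Cu$. Thus $P_{C_k}u^k-u$ converges weakly to $P_Cu-u$, and the norms converge too. The Kadec–Klee property applies.

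(ii) If $z\notin C$, choose $\varphi\in X^*$ and $\gamma$ with $\sup_C\varphi<\gamma<\varphi(z)$. By reflexivity, $\varphi\le\gamma$ on $D_k$ for all large $k$. Hence $z$ is not in the intersection. □

**2.2** Let $C_0,C_1,\dots$ be nonempty closed convex sets. After step $k$ the method holds a polygon with vertices $u_0,\dots,u_k$. Its edge number $j$, from $u_j$ to $u_{j+1}$, carries a weight $w_j\ge0$. We put

$$\ell_j=w_j+\dots+w_{k-1},\qquad \ell_k=0 .$$

A superscript $k$ denotes the value at the end of step $k$. The output is the last vertex, $x^k=u_k^k$. Initially $u_0=x^0$ is any point of $C_0$.

**Step $k\ge1$.** For $0\le j<k$ compute

$$p_j^k=P_{C_k}u_j^{k-1},\qquad c_j^k=\|p_j^k-u_j^{k-1}\|,\qquad m_j^k=\max\{\ell_j^{k-1},\,32c_j^k\}.$$

Append the vertex $u_k=p_{k-1}^k$ with the weight $w_{k-1}=c_{k-1}^k$. Then inspect $j=k-1,k-2,\dots,0$ in this order. If the current value of $\ell_j$ is at most $m_j^k$, put $\lambda_j^k=0$ and change nothing. Otherwise put

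$$\lambda=\lambda_j^k=\frac{\ell_j-m_j^k}{\ell_j-c_j^k}\in(0,1]$$

and perform the *contraction at $j$*:

$$
\begin{aligned}
u_i&\leftarrow(1-\lambda)u_i+\lambda p_j^k &&(i>j),\\
w_i&\leftarrow(1-\lambda)w_i &&(i>j),\\
w_j&\leftarrow(1-\lambda)w_j+\lambda c_j^k .
\end{aligned}\tag{4}
$$

The contraction makes $\ell_j$ equal to $m_j^k$. Thus the weight of the polygon beyond a vertex may grow only as long as it stays within $32$ times the distance from that vertex to the current set. Just before a contraction at $j$ we have

$$c_j^k\le\ell_j/32. \tag{5}$$

Put $\kappa_j^k=\prod_{i<j}(1-\lambda_i^k)$ for $j<k$, so that $\kappa_0^k=1$.

**Lemma.** *We have $x^k\in C_k$, and $\|u_{j+1}-u_j\|\le w_j$ at every moment. For $0\le j<k$,*

$$u_j^k=\kappa_j^ku_j^{k-1}+(1-\kappa_j^k)z\quad\text{for some }z\in\operatorname{conv}\{p_i^k:i<k\}\subseteq C_k, \tag{6}$$

$$\ell_j^k\le\kappa_j^k\max\{\ell_j^{k-1},\,32c_j^k\}, \tag{7}$$

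$$w_i^k\ge\kappa_j^kw_i^{k-1}\qquad(i<j). \tag{8}$$

*Moreover, the total weight is nondecreasing from step to step:*

$$\ell_0^k\ge\ell_0^{k-1}. \tag{9}$$

**Proof.** When $j$ is inspected, $u_j$ still equals $u_j^{k-1}$. So (4) replaces the edge vector $u_{j+1}-u_j$ by

$$(1-\lambda)(u_{j+1}-u_j)+\lambda(p_j^k-u_j^{k-1})$$

and multiplies the later edge vectors by $1-\lambda$. This preserves the bound on their norms. Convexity gives $x^k\in C_k$ and (6).

After the inspection of $j$ we have $\ell_j\le m_j^k$. The remaining contractions multiply $\ell_j$ by $\kappa_j^k$, which gives (7). The weight $w_i$ is affected only by contractions at indices not exceeding $i$, which gives (8).

Inequality (9) is clear if step $k$ contains no contraction. Otherwise let the last one be at $j$. Then $\ell_j^k=m_j^k\ge\ell_j^{k-1}$, while $w_0,\dots,w_{j-1}$ are unchanged. □

**2.3** The next result is the basic estimate. It requires no convergence of the sets and involves only points near $x^s$. The bound does not depend on the number of steps.

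**Theorem.** *Let $s\le t$ and $\varepsilon\ge0$. Suppose that every $v\in\operatorname{conv}(C_s\cup\dots\cup C_t)$ with $\|v-x^s\|\le120\varepsilon$ satisfies*

$$\operatorname{dist}(v,C_k)\le\varepsilon\qquad(s<k\le t). \tag{10}$$

*Then $\|x^t-x^s\|\le120\varepsilon$.*

**Proof.** We split each weight into an old part and a new part. All weight present at the end of step $s$ is old. Weight added later, by appending an edge or through the term $\lambda c_j^k$ in (4), is new. Multiplication by $1-\lambda$ acts on both parts.

Let $E^k$ be the total old weight lost by the end of step $k$, and let $N^k$ be the total new weight then present. Since $\ell_0^k=\ell_0^s-E^k+N^k$, inequality (9) gives

$$E^k\le N^k. \tag{11}$$

By the formulas for edge vectors in Lemma 2.2, each edge vector differs from its value after step $s$ by at most the old weight lost on that edge plus the new weight on it. Here edges not yet created count as zero. Summation gives

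$$\|x^k-x^s\|\le E^k+N^k\le2N^k. \tag{12}$$

It therefore suffices to prove that $N^k\le60\varepsilon$ for $s\le k\le t$.

We have $N^s=0$. Fix $n$ with $s<n\le t$, and assume the bound for $s\le k<n$. From now on we consider only the contractions of steps $s+1,\dots,n$, and write $E=E^n$, $N=N^n$.

Let $q$ be the least integer in $\{0,\dots,s\}$ for which the parameters $\lambda$ of the contractions at indices less than $q$ have sum greater than $5$. If there is no such integer, let $q=s$. We estimate separately the new weight before and after the vertex $u_q$.

*The edges before $u_q$.* By (12), the induction hypothesis and (10), each appended edge has initial weight at most $\varepsilon$. Consider a contraction at $j$. Let $a$ and $b$ be the old and new parts of $\ell_j$ just before it. The contraction removes old weight $\lambda a$ and new weight $\lambda b$. By (5), it adds new weight at most $\lambda(a+b)/32$, all on edge $j$. The numbers $\lambda a$, summed over all contractions, equal $E$.

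A contraction thus increases the total new weight by at most $\lambda a/32$. Consequently, at every moment of the steps considered, the total new weight is at most

$$N^*:=61\varepsilon+E/32 .$$

The weight added by a contraction is then at most $\lambda a/32+\lambda N^*/32$. The first terms contribute at most $E/32$ altogether. By the choice of $q$, the second terms contribute at most $5N^*/32$ on the edges with index less than $q-1$. On edge $q-1$ they contribute at most $N^*/32$, because the weight already on that edge is multiplied by $1-\lambda$ whenever $\lambda N^*/32$ is added. Hence

$$N\le\frac{E+6N^*}{32}+\ell_q^n. \tag{13}$$

*The edges after $u_q$.* Put $W=\ell_q^s$ and $\pi^k=\kappa_q^{s+1}\cdots\kappa_q^k$, with $\pi^s=1$. By the end of step $k$, these edges have lost old weight at least $(1-\pi^k)W$.

For $s\le k<n$, formula (6) shows that

$$v:=u_q^k-\pi^k(u_q^s-x^s)$$

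belongs to $\operatorname{conv}(C_s\cup\dots\cup C_k)$. Since $\|u_q^s-x^s\|\le W$, we get

$$\|v-x^s\|\le\|u_q^k-u_q^s\|+(1-\pi^k)W\le E^k+N^k\le120\varepsilon .$$

For the middle inequality, the first term is bounded by the lost and new weight on the edges before $u_q$, and the second by the lost weight on the other edges. Now (10) gives $c_q^{k+1}\le\pi^kW+\varepsilon$. Induction using (7) yields

$$\ell_q^k\le32(\pi^kW+\varepsilon)\qquad(s\le k\le n).$$

If $q=s$, then $W=0$. Otherwise $\pi^n\le e^{-5}$ and $(1-\pi^n)W\le E$. In both cases $\pi^nW\le E/(e^5-1)\le E/147$.

Substitution in (13) gives

$$N\le\Big(\frac1{32}+\frac6{1024}+\frac{32}{147}\Big)E+\Big(\frac{366}{32}+32\Big)\varepsilon\le0.26E+44\varepsilon .$$

By (11), $N\le44\varepsilon/0.74\le60\varepsilon$. This completes the induction. □

**2.4** Mosco convergence does not in general imply (10) for small $\varepsilon$. Strong convergence therefore requires a separate argument.

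**Theorem.** *If $C_k$ converges in the sense of Mosco to a nonempty closed convex set $C$, then $x^k$ converges strongly to a point of $C$.*

**Proof.** By (7), $\ell_0^k\le32\sup_n\operatorname{dist}(x^0,C_n)<\infty$. So the weights are bounded, and all the points $u_j^k$ and $p_j^k$ lie in a ball $RB$. By (6), the sequence $\{u_j^k\}_k$ converges whenever $\sum_k\lambda_i^k<\infty$ for all $i<j$.

*Case 1: $\sum_k\lambda_q^k=\infty$ for some $q$.* Take the least such $q$. Then $u_q^k$ converges, and Lemma 2.1(i) gives $p_q^k\to z$ for some $z\in C$. From (4), for $k>q+1$,

$$\|u_{q+1}^k-z\|\le(1-\lambda_q^k)\|u_{q+1}^{k-1}-z\|+\lambda_q^k\|p_q^k-z\|+2R(1-\kappa_q^k).$$

The last terms are summable, and $\prod_{k>n}(1-\lambda_q^k)=0$ for every $n>q$. It follows that $u_{q+1}^k\to z$, and hence $c_{q+1}^k\to0$.

For $k>n>q$, iteration of (7) gives

$$\ell_{q+1}^k\le\max\Big\{\ell_{q+1}^n\prod_{n<\tau\le k}(1-\lambda_q^\tau),\ 32\sup_{\tau>n}c_{q+1}^\tau\Big\}.$$

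Thus $\ell_{q+1}^k\to0$. Since $\|x^k-u_{q+1}^k\|\le\ell_{q+1}^k$, we obtain $x^k\to z$.

*Case 2: $\sum_k\lambda_j^k<\infty$ for every $j$.* For each $j$, the increments of $u_j^k$ and $w_j^k$ are absolutely summable. Denote the limits by $\bar u_j$ and $\bar w_j$. We have $\sum_j\bar w_j<\infty$ and $\|\bar u_{j+1}-\bar u_j\|\le\bar w_j$. So $\bar u_j$ converges to some $z$, and

$$\|\bar u_i-z\|\le r_i:=\sum_{m\ge i}\bar w_m\to0 .$$

By (6), $\bar u_j\in\overline{\operatorname{conv}}\bigcup_{k\ge j}(C_k\cap RB)$. Lemma 2.1(ii) gives $z\in C$. In particular, $\limsup_kc_i^k\le r_i$.

Let $i<j<k$. Iterating (7) from $\ell_j^j=0$, we find

$$\ell_j^k\le32\max_{j<\tau\le k}\kappa_j^\tau\cdots\kappa_j^k\,c_j^\tau .$$

Here $c_j^\tau\le c_i^\tau+\sum_{m=i}^{j-1}w_m^{\tau-1}$. By (8), $\kappa_j^\tau\cdots\kappa_j^kw_m^{\tau-1}\le w_m^k$ for $m<j$. Therefore

$$\ell_i^k=\sum_{m=i}^{j-1}w_m^k+\ell_j^k\le33\sum_{m=i}^{j-1}w_m^k+32\sup_{\tau>j}c_i^\tau .$$

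Let $k\to\infty$ and then $j\to\infty$. This gives $\limsup_k\ell_i^k\le65r_i$, and so $\limsup_k\|x^k-z\|\le66r_i$. Since $i$ is arbitrary, $x^k\to z$. □

**2.5** Combining the two theorems, we obtain the result announced in the Introduction.

**Corollary.** *Suppose that $C_k$ converges in the sense of Mosco to a nonempty closed convex set $C$, and let $x^*=\lim_kx^k$. If, for some $k$ and some $a,b\ge0$,*

$$C_j\subseteq C+aB\quad\text{and}\quad C\subseteq C_j+bB\qquad\text{for all }j\ge k,$$

*then $\|x^k-x^*\|\le120(a+b)$. In particular, (3) holds.*

**Proof.** The set $C+aB$ is convex. Hence Theorem 2.3 applies with $s=k$, $\varepsilon=a+b$ and any $t\ge k$. Let $t\to\infty$. □

## 3. REGULARIZATION OF MAXIMAL MONOTONE INCLUSIONS AND CONVEX OPTIMIZATION PROBLEMS

**3.1** Let $A$ and $A^k$ be maximal monotone. Suppose that we know a bounded closed convex set $M$ such that

$$S:=M\cap A^{-1}f\ne\emptyset .$$

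It may be a large ball, or it may express a priori smoothness of a solution. Given positive numbers $\alpha_k\to0$, put

$$Z_k=\{x:\operatorname{dist}(x,M)\le\alpha_k,\ \operatorname{dist}(f^k,A^kx)\le\alpha_k\}. \tag{14}$$

Let $C_k=\overline{\operatorname{conv}}\,Z_k$, or $C_k=M$ if $Z_k$ is empty. We apply the method of Subsection 2.2 to these sets. Its error is expressed through the *modulus of conditioning*

$$\rho(\delta)=\sup\{\operatorname{dist}(x,S):\operatorname{dist}(x,M)\le\delta,\ \operatorname{dist}(f,Ax)\le\delta\}.$$

Following [1], the *weak-strong upper limit* of the graphs of $A^k$ is defined like the weak upper limit, but with strong convergence in the second coordinate. We give $X\times X^*$ the maximum norm.

**Theorem.** *(i) Suppose that $f^k\to f$ strongly, that the weak-strong upper limit of the graphs of $A^k$ lies in the graph of $A$, and that $\operatorname{dist}(v,Z_k)\to0$ for each $v\in S$. Then $x^k$ converges strongly to some $x^*\in S$.*

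*(ii) Suppose instead that $\alpha_k$ is nonincreasing and that, for every $k$, the Hausdorff distance between the graphs of $A^k-f^k$ and $A-f$ is less than $\alpha_k$. Then the same conclusion holds, and*

$$\|x^k-x^*\|\le120\big(\rho(2\alpha_k)+2\alpha_k\big)\qquad\text{for all }k. \tag{15}$$

**Proof.** (i) The sets $Z_k$ lie in a fixed ball and are nonempty for large $k$. Suppose that points $z^k\in Z_k$ converge weakly to $z$ along a subsequence. Then $z\in M$. There are $g^k\in A^kz^k$ converging strongly to $f$ along this subsequence, so $f\in Az$.

Thus the weak upper limit of $Z_k$ lies in $S$. By Lemma 2.1(ii), so does that of $C_k$. The last hypothesis now gives Mosco convergence of $C_k$ to $S$, and Theorem 2.4 applies.

(ii) If $v\in S$, then $(v,0)$ belongs to the graph of $A-f$. Hence $v$ is within $\alpha_k$ of a point of $Z_k$. Conversely, each $x\in Z_k$ is within $\alpha_k$ of a point $x'$ satisfying

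$$\operatorname{dist}(x',M)\le2\alpha_k,\qquad\operatorname{dist}(f,Ax')\le2\alpha_k .$$

The graph of $A$ is sequentially closed under weak-strong convergence. So the weak upper limit of $Z_k$ lies in $S$, and convergence follows as in (i).

For $j\ge k$, the closed convex set $S+(\alpha_k+\rho(2\alpha_k))B$ contains $Z_j$ and hence $C_j$. Also $S\subseteq C_j+\alpha_kB$. Corollary 2.5 gives (15). □

The hypotheses of [1, Corollary 2.5] consist of the first two hypotheses of (i) and the following requirement: each solution is the strong limit of points $v^k$ with $\operatorname{dist}(f^k,A^kv^k)=o(\alpha_k)$. Let $M$ be a ball containing a solution in its interior. For interior solutions we then have $v^k\in Z_k$ for large $k$. These solutions are dense in $S$, so the third hypothesis of (i) holds as well. In (ii), only a bounded part of each graph is used.

If $\rho(\delta)=O(\delta^\gamma)$ with $0<\gamma\le1$, then (15) gives the rate $O(\alpha_k^\gamma)$ without knowledge of $\gamma$. No method can guarantee a better order, even for $X=\mathbb R$. To see this, fix $k$ with $\alpha_k\le1$ and take

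$$M=[-1,1],\qquad Ax=|x|^{1/\gamma}\operatorname{sign}x,\qquad f=\pm\alpha_k/2 .$$

Both problems have $\rho(\delta)\le2\delta^\gamma$. The data $(A^j,f^j)=(A,0)$, $j\le k$, are admissible for both, and the two solutions are $2(\alpha_k/2)^\gamma$ apart.

**3.2** Consider now the problem of minimizing $F$ over $\Omega$. Let $\Omega$ and $\Omega_k$ be nonempty closed convex subsets of a bounded closed convex set $M$. Let $F,F_k:M\to\mathbb R$ be convex and lower semicontinuous, and let $F$ be Lipschitz with constant $K$. We assume that

$$H(\Omega_k,\Omega)\le\delta_k,\qquad\sup_M|F_k-F|\le\delta_k,\qquad\delta_k\downarrow0. \tag{16}$$

Put $\beta_k=(K+1)\delta_k$, and apply the method to

$$C_k=\{x\in\Omega_k:F_k(x)\le\min\nolimits_{\Omega_k}F_k+2\beta_k\}.$$

Let $F^*$ be the optimal value and $S$ the solution set of the exact problem. For $z\in S$ and $0<r\le\infty$, define the local modulus

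$$\rho_{z,r}(\eta)=\sup\{\operatorname{dist}(x,S):x\in\Omega,\ \|x-z\|\le r,\ F(x)\le F^*+\eta\}. \tag{17}$$

**Theorem.** *Under these assumptions, $x^k$ converges strongly to some $x^*\in S$. For every $r>0$ and all sufficiently large $k$,*

$$\|x^k-x^*\|\le120\big(\rho_{x^*,r}(4\beta_k)+2\delta_k\big). \tag{18}$$

*For $r=\infty$ this holds for all $k$.*

**Proof.** If $x,x'\in M$ and $\|x-x'\|\le\delta_k$, then $|F_k(x)-F(x')|\le\beta_k$. So the exact and approximate optimal values differ by at most $\beta_k$. It follows that, for $j\ge k$,

$$S\subseteq C_j+\delta_kB,\qquad C_j\subseteq L_k+\delta_kB,$$

where $L_k=\{x\in\Omega:F(x)\le F^*+4\beta_k\}$. Since $F$ is weakly lower semicontinuous, $C_k$ converges to $S$ in the sense of Mosco. Theorem 2.4 gives the limit $x^*$.

The numbers $\varepsilon_k=\rho_{x^*,r}(4\beta_k)+2\delta_k$ are nonincreasing. If $r<\infty$ and they do not tend to zero, then (18) holds for large $k$ by convergence. Otherwise

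$$\delta_k+120\varepsilon_k+\|x^k-x^*\|\le r$$

for all large $k$, and for all $k$ if $r=\infty$. Fix such a $k$.

Let $v\in\operatorname{conv}\bigcup_{j\ge k}C_j$ satisfy $\|v-x^k\|\le120\varepsilon_k$. By convexity of $L_k$, the point $v$ is within $\delta_k$ of some $x'\in L_k$, and then $\|x'-x^*\|\le r$. Therefore $\operatorname{dist}(v,C_j)\le\varepsilon_k$ for every $j\ge k$. Theorem 2.3 gives (18). □

**3.3** The same construction forces strong convergence of descent methods. Let $F:X\to(-\infty,+\infty]$ be convex and lower semicontinuous. Suppose that it attains a finite minimum $F^*$ on a closed convex set $\Omega$, which may be unbounded.

Let $y^k\in\Omega$ have finite values with $F(y^k)\downarrow F^*$. The generalized proximal point method produces such sequences under the assumptions of [8, Chapter 3], although they need not converge strongly [9]. Apply our method to

$$C_k=\{x\in\Omega:F(x)\le F(y^k)\}.$$

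**Corollary.** *The points $x^k$ satisfy $F(x^k)\le F(y^k)$ and converge strongly to a minimizer $x^*$. For every $r>0$ and all sufficiently large $k$ (all $k$ if $r=\infty$),*

$$\|x^k-x^*\|\le120\,\rho_{x^*,r}\big(F(y^k)-F^*\big).$$

**Proof.** The sets $C_k$ decrease to the solution set, so they converge to it in the sense of Mosco. Apply Theorem 2.4. Then repeat the last two paragraphs of the preceding proof with $\delta_k=0$, $L_k=C_k$ and $F(y^k)-F^*$ in place of $4\beta_k$. □

## 4. DEPENDENCE OF THE LIMIT ON THE DATA AND NECESSITY OF REFLEXIVITY

**4.1** For $F=F_k=0$ we have the problem of finding a point of $\Omega$, and Theorem 3.2 gives $\|x^k-x^*\|\le240\delta_k$. We compare this with methods whose limit depends only on $\Omega$. Method (2) is one of them, since here it produces $P_{\Omega_k}0$. The following lower bound is in the spirit of the classical nonexistence results for Lipschitz selectors [19].

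Fix numbers $\delta_k\in(0,1]$ decreasing to zero. Call nonempty closed convex sets $\Omega_k\subseteq B$ *admissible data* for $\Omega$ if $H(\Omega_k,\Omega)\le\delta_k$ for all $k$. By a *method* we mean any rule determining $x^k$ from the first $k+1$ sets.

**Proposition.** *Let $2\le p\le\infty$. Suppose that for each $n$ the space $X$ contains vectors $e_1,\dots,e_n$ with*

$$\tfrac12\|a\|_p\le\Big\|\sum_ia_ie_i\Big\|\le\|a\|_p\qquad(a\in\mathbb R^n). \tag{19}$$

*Suppose that a method has the following property: for each nonempty closed convex $\Omega\subseteq B$ there is $s(\Omega)\in\Omega$ such that $\|x^k-s(\Omega)\|\le\varepsilon_k$ for all $k$ and all admissible data. Then*

$$\varepsilon_k\ge\tfrac18\lceil4/\delta_k\rceil^{-1/p}.$$

**Proof.** Put $n=\lceil4/\delta_k\rceil$. For $u\in\{0,1\}^n$ let

$$K_u=\Big\{n^{-1/p}\sum_ia_ie_i:\ a\in[0,1]^n,\ \|a-u\|_1\le n/4\Big\}\subseteq B .$$

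Suppose that $u$ and $u'$ differ in one coordinate. If $a$ represents a point of $K_u$, then $(1-4/n)a+(4/n)u'$ represents a point of $K_{u'}$. Hence $H(K_u,K_{u'})\le4/n\le\delta_k$.

Let $a(u)$ represent $s(K_u)$. If $u'$ differs from $u$ in coordinate $i$, then

$$|a_i(u)-a_i(u')|\ge1-|a_i(u)-u_i|-|a_i(u')-u_i'| .$$

The average of the right-hand side over all $(u,i)$ is at least $1/2$. So for some such pair we have $\|s(K_u)-s(K_{u'})\|\ge n^{-1/p}/4$.

The data $\Omega_0=\dots=\Omega_k=K_u$ can be continued admissibly for either set. Thus $2\varepsilon_k\ge n^{-1/p}/4$. □

By Dvoretzky's theorem, (19) holds with $p=2$ in every infinite dimensional space. It holds with $p=\infty$ in the $\ell^2$-sum of the spaces $(\mathbb R^n,\|\cdot\|_n)$, $n\ge2$. This space is reflexive, smooth and strictly convex, and it has the Kadec–Klee property. In it, every method whose limit is independent of the data has worst-case error at least $1/8$ at every step, whereas ours has error at most $240\delta_k$.

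**4.2** Finally, the existence of a method with the property in Theorem 2.4 characterizes reflexivity.

**Proposition.** *If $X$ is a nonreflexive Banach space, no method chooses strongly convergent points $x^k\in C_k$ for every decreasing sequence of bounded closed convex sets with nonempty intersection.*

**Proof.** By the results of Singer [20] and Pełczyński [17], there are a bounded basic sequence in $X$ and a functional $\varphi\in X^*$ equal to $1$ on all its terms. Index this sequence as $\{e_\sigma\}$, where $\sigma$ runs through an enumeration $\sigma_0,\sigma_1,\dots$ of the nonempty finite sequences of natural numbers.

The map $U\nu=\sum_\sigma\nu(\sigma)e_\sigma$ is injective on probability vectors. It sends $\ell^1$-closed sets of such vectors to closed sets. Indeed, if $U\nu^n\to x$, then $\nu^n$ converges coordinatewise to the coefficient sequence of $x$. That sequence is nonnegative and has sum $\varphi(x)=1$, so the convergence holds in $\ell^1$.

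Call a probability vector $\nu$ a *flow* if

$$\sum_m\nu(\sigma m)=\nu(\sigma)/2$$

for every finite sequence $\sigma$, with the convention $\nu(\emptyset)=1$. Here $\sigma m$ denotes concatenation. Let $T$ be a tree, that is, a set of finite sequences closed under taking initial segments. Let $C_k(T)$ be the image under $U$ of the flows which vanish at every $\sigma_i\notin T$ with $i\le k$.

These sets are bounded, closed, convex and decreasing. They are nonempty, since every infinite branch supports a flow and only finitely many nodes are forbidden. Their intersection is nonempty exactly when $T$ supports a flow, that is, when $T$ has an infinite branch.

Suppose that a method as in the statement exists. It is defined on every finite decreasing sequence of nonempty bounded closed convex sets, since such a sequence can be continued by repeating its last set. Each output $x^k(T)$ depends on the membership in $T$ of only finitely many nodes. So the trees for which $\{x^k(T)\}$ is a Cauchy sequence form a Borel set in the product topology.

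A limit of $x^k(T)$ must belong to every $C_k(T)$. Hence this Borel set is precisely the set of trees with an infinite branch. But that set is not Borel [13, Theorem 27.1]. □
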